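\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\L{{\mathcal L}}
\def\A{{\mathcal A}}
\def\H{{\mathcal H}}
\def\O{{\mathcal O}}
\def\T{{\mathcal T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Non-Uniqueness in the HJB Characterization of\\ the Outperformance Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dual Hamilton-Jacobi-Bellman equation that Leung, Song and Yang derived for the probability of beating a benchmark in an incomplete factor model. In two families of models with a constant or stock benchmark, we construct uncountably many bounded smooth solutions, and these can report any fraction of the true value. This disproves the uniqueness statement in that work. For all Lipschitz coefficients, we then determine every bounded viscosity solution that is continuous up to the boundary where the pricing density $z$ vanishes. Finally, we find a sharp uniqueness threshold among such solutions that are smooth with positive second derivative in $z$. A feedback risk premium of order $o(1/z)$ identifies the value function, and one of order $O(1/z)$ does not. This last result assumes a non-degenerate factor, and either constant stock coefficients or a solution independent of the stock price.
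\end{abstract}

\section{Introduction}
A fund manager who is judged against an index may wish to maximize the probability that terminal wealth reaches a random benchmark $F$. F\"ollmer and Leukert \cite{FL99} recognized this as a hypothesis testing problem. In an incomplete market the null hypothesis is composite, since the risk premium of the untraded noise is arbitrary. Explicit solutions are then rare, and one turns to a PDE.

Leung, Song and Yang \cite{LSY} developed this approach for a stock $S$ driven by a factor $Y$. They write the value at capital $x$ as $\inf_{a\ge0}\{xa+U(t,s,y,a)\}$. The dual function $U$ solves an HJB equation whose control is the risk premium $\lambda\in\R$ and whose last state variable is the pricing density $z>0$. Their verification theorem \cite[Theorem 3.12]{LSY} shows that a classical solution is at most $U$, with equality if its minimizing feedback $\hat\lambda$ is admissible. They also state that, for Lipschitz data, $U$ is the only bounded continuous viscosity solution \cite[Proposition 3.14]{LSY}. That would make the admissibility check unnecessary for bounded solutions. We therefore ask:
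\begin{enumerate}
\item[(Q)] How much must be known about a solution of the HJB equation before it can be identified with $U$?
\end{enumerate}

Boundedness and smoothness are not enough. Theorem~\ref{thm:smooth} gives uncountably many bounded $C^\infty$ solutions, even when all coefficients and the benchmark are constant. Each is a Black-Scholes put whose strike is the probability that the untraded noise avoids a knock-out barrier, and the equation holds classically \emph{across} the barrier. Hence \cite[Proposition 3.14]{LSY} fails under any notion of solution that includes classical ones. The results of \cite{LSY} on pure and randomized tests do not rely on that proposition.

Next, Theorem~\ref{thm:all} describes the bounded viscosity solutions that are continuous up to $z=0$, for arbitrary Lipschitz coefficients. They correspond one-to-one to bounded continuous functions $g$ such that $g(t,S_t,Y_t)$ is a submartingale ending at $1$. The largest error of a solution over $z$ is exactly $1-g$.

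Our third result answers (Q) in terms of the feedback, for smooth solutions with $w_{zz}>0$. Assume that the factor is non-degenerate, and that either the stock has constant coefficients or $w$ does not depend on $s$. Then $\hat\lambda=o(1/z)$ as $z\downarrow0$ forces $w=U$ (Theorem~\ref{thm:growth}), while $\hat\lambda=O(1/z)$ does not (Proposition~\ref{prop:sharp}). The sufficiency is beyond the reach of the usual verification argument, since a premium as small as $z^{-1/2}$ can already drive a density to zero.

The closest earlier work that we know is by Bouveret and Chassagneux \cite{BC18}. They prove comparison, with boundary conditions, for the quantile hedging price equation of \cite{BET09}, and we borrow their method in Lemma~\ref{lem:comp}. Their Remark 3.4 shows that boundary conditions are needed, using functions that are affine in the probability variable. Those functions solve the equation only through a semicontinuous envelope, and not classically. The non-uniqueness in \cite{BHS12,BKX12} comes from strict local martingales, which play no role in our constant coefficient examples. Larsen, Soner and \v Zitkovi\'c \cite{LSZ16} found a different defect of dual HJB equations, at the terminal time. For other degenerate parabolic equations, non-uniqueness is known to arise from the choice of a zero set \cite{BDU92} or of a boundary trace \cite{LM26}.

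Section~\ref{sec:sol} constructs and classifies the solutions, and Section~\ref{sec:uniq} establishes the threshold. Section~\ref{sec:concl} concludes. The comparison lemma is proved in the Appendix.

\section{Solutions of the Dual HJB Equation}\label{sec:sol}
\subsection{The Stochastic Factor Model}
Let $(W,\hat W)$ be a standard planar Brownian motion. Fix $\rho\in(-1,1)$ and write $\bar\rho=\sqrt{1-\rho^2}$. Starting from $(s,y,z)$ at time $t$, the stock, the factor and the density follow
\begin{align*}
dS_u&=S_u\sigma(Y_u)\big(\theta(Y_u)\,du+dW_u\big),\\
dY_u&=b(Y_u)\,du+c(Y_u)\big(\rho\,dW_u+\bar\rho\,d\hat W_u\big),\\
dZ_u&=-Z_u\big(\theta(Y_u)\,dW_u+\lambda_u\,d\hat W_u\big).
\end{align*}
We use the augmented filtration of the Brownian increments after $t$. The set $\Lambda$ consists of the progressively measurable $\lambda$ with $\int_t^T\lambda_u^2\,du<\infty$ a.s. The benchmark is $F=f(S_T,Y_T)$. The following is in force throughout.

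\begin{assumption}\label{a:1}
The functions $\theta,\sigma,b,c$ and $f\ge0$ are Lipschitz continuous.
\end{assumption}

Define
\begin{align*}
U(t,s,y,z)&:=\inf_{\lambda\in\Lambda}\E[(1-Z_TF)^+],\\
V(t,s,x,y)&:=\inf_{a\ge0}\{xa+U(t,s,y,a)\},\qquad x>0.
\end{align*}
In \cite{LSY}, $V$ is identified with the maximal success probability when the optimal test has no ties. Our proofs use only the definitions above.

Set $\O_T=(0,T)\times(0,\infty)\times\R\times(0,\infty)$ and $D=(0,T]\times(0,\infty)\times\R\times[0,\infty)$. The generator of $(S,Y,Z)$ is
\[
\L^\lambda w=s\sigma\theta w_s+bw_y+\tfrac12D^2w[e,e]+\tfrac12D^2w[\hat e,\hat e],
\]
where $e=(s\sigma,\rho c,-\theta z)$, $\hat e=(0,\bar\rho c,-\lambda z)$, and $D^2w$ is the Hessian in $(s,y,z)$. The equation of \cite{LSY} is
\begin{equation}\label{eq:hjb}
w_t+\inf_{\lambda\in\R}\L^\lambda w=0\ \text{ on }\O_T,\qquad w(T,s,y,z)=(1-zf(s,y))^+.
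\end{equation}

The infimum can be $-\infty$, so we specify the viscosity notion. An upper semicontinuous $u$ is a \emph{subsolution} if $\phi_t+\L^\lambda\phi\ge0$ for all $\lambda$ wherever a smooth $\phi$ touches $u$ from above. A lower semicontinuous $v$ is a \emph{supersolution} if
\[
\H\phi:=\inf_{\lambda\in\R}\frac{\phi_t+\L^\lambda\phi}{1+\lambda^2}\le0
\]
wherever a smooth $\phi$ touches $v$ from below. Equivalently, $\phi_{zz}\le0$ or $\phi_t+\inf_\lambda\L^\lambda\phi\le0$. This is the usual definition by semicontinuous envelopes. By a \emph{solution} we mean a bounded continuous function on $D$ that is both a subsolution and a supersolution on $\O_T$ and takes the terminal values in \eqref{eq:hjb}. Its \emph{trace} is $g(t,s,y)=w(t,s,y,0)$.

Let $\A$ be the generator of $(S,Y)$. By Assumption~\ref{a:1}, for $K$ large,
\begin{equation}\label{eq:chi}
\chi:=e^{K(T-t)}\big(1+y^4+(\log s)^2\big)+1/t\quad\text{satisfies}\quad\chi_t+\A\chi\le-1 .
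\end{equation}

\subsection{Smooth Solutions from Knock-Out Barriers}
We begin with the benchmarks of \cite[Corollary 3.11]{LSY}, for which $U$ is explicit.

\begin{theorem}\label{thm:smooth}
Let $F=\beta S_T^\delta$ with $\beta>0$ and $\delta\in\{0,1\}$, and let $\theta-\delta\sigma$ equal a constant $\alpha\ne0$. Assume either of the following:
\begin{enumerate}
\item[{\rm(C1)}] $\rho=0$, the functions $b,c$ are smooth, and $c$ never vanishes;
\item[{\rm(C2)}] $\theta,\sigma,b,c$ are constants and $\sigma c\ne0$.
\end{enumerate}
Then there are classical solutions $w^r\in C^\infty(\O_T)\cap C(D)$, $r\in\R$, of \eqref{eq:hjb} with $0\le w^r\le1$ and the following property. For every $(t,s,y)$ with $t<T$ and every $\gamma\in[0,1)$, some $r$ satisfies
\begin{equation}\label{eq:fraction}
\inf_{a\ge0}\{xa+w^r(t,s,y,a)\}=\gamma\,V(t,s,x,y)\qquad\text{for all }x>0 .
\end{equation}
\end{theorem}

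\begin{proof}
First, we isolate the untraded noise. Put $\eta=y$ under (C1), and
\[
\eta=\frac1{\bar\rho}\Big(\frac{y-bt}{c}-\rho\,\frac{\log s-(\sigma\theta-\sigma^2/2)t}{\sigma}\Big)
\]
under (C2). In both cases $R_u=\eta(u,S_u,Y_u)$ is a one-dimensional non-degenerate diffusion with smooth Lipschitz coefficients, driven by $\hat W$ alone. Under (C2), $dR=d\hat W$. Given $R_t=\eta$, let
\[
M=\sup_{t\le u<T}\Big(R_u-\frac1{T-u}\Big),\qquad p(t,\eta)=\P\{M<r\},\qquad p(T,\cdot)=1 .
\]
Thus $p$ is the probability of avoiding the barrier $r+1/(T-u)$.

A non-degenerate diffusion crosses a smooth curve immediately after touching it, so $M$ has no atoms. Moreover, $M$ is finite, is continuous in probability in $(t,\eta)$, and tends to $-\infty$ in probability as $t\uparrow T$, locally uniformly in $\eta$. Hence $p$ is jointly continuous in $(t,\eta,r)$ up to $t=T$. It vanishes on and above the barrier, and tends to $1$ as $r\to\infty$. Below the barrier, $p$ solves the backward Kolmogorov equation of $R$ with zero boundary values. By parabolic regularity it is smooth up to the barrier for $t<T$. In that region, $dp(u,R_u)=\nu\,d\hat W_u$ for a smooth function $\nu$.

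Next, for $p\in\R$ and $h\ge0$, consider the put price
\[
\Psi(t,p,h)=\E\big[\big(p-h\,e^{\alpha(W_T-W_t)-\alpha^2(T-t)/2}\big)^+\big].
\]
It is continuous and vanishes for $p\le0$. For $t<T$ and $h>0$, the function $\Psi_{pp}$ is a lognormal density in $p$. So $\Psi$ is $C^\infty$ there, and all its derivatives vanish at $p=0$. Define
\[
w^r(t,s,y,z):=\Psi\big(t,\,p(t,\eta(t,s,y)),\,\beta zs^\delta\big).
\]
Then $w^r\in C(D)$, $0\le w^r\le1$, and the terminal condition holds. All derivatives of $w^r$ tend to zero as the barrier is approached from below, and $w^r=0$ above it. Therefore $w^r\in C^\infty(\O_T)$, and \eqref{eq:hjb} holds wherever $p=0$.

Now let $p>0$. The process $H=\beta ZS^\delta$ satisfies $dH=-H(\alpha\,dW+\lambda\,d\hat W)$. The Black-Scholes equation and the homogeneity of $\Psi$ in $(p,h)$ give
\[
\Psi_t+\tfrac12\alpha^2h^2\Psi_{hh}=0,\qquad\Psi_{ph}=-\frac hp\Psi_{hh},\qquad\Psi_{pp}=\frac{h^2}{p^2}\Psi_{hh}.
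\]
By It\^o's formula,
\begin{align}
w^r_t+\L^\lambda w^r&=\tfrac12\lambda^2h^2\Psi_{hh}-\lambda\nu h\Psi_{ph}+\tfrac12\nu^2\Psi_{pp}\notag\\
&=\tfrac12h^2\Psi_{hh}\,(\lambda+\nu/p)^2 .\label{eq:square}
\end{align}
Since $\Psi_{hh}>0$, the infimum over $\lambda$ is zero.

Finally, the same computation with $p\equiv1$ shows that $\Psi(u,1,H_u)$ is a bounded submartingale for every $\lambda\in\Lambda$, and a martingale for $\lambda=0$. Thus $U=\Psi(t,1,\beta zs^\delta)$, and $w^r(\cdot,z)=p\,U(\cdot,z/p)$ when $p>0$. The left side of \eqref{eq:fraction} therefore equals $pV$, also when $p=0$. As $r$ varies, $p$ takes every value in $[0,1)$.
\end{proof}

\begin{remark}
The function $w^r$ is the dual value of a mandate that is cancelled at the barrier:
\[
w^r=\inf_{\lambda\in\Lambda}\E[I_{\{M<r\}}(1-Z_TF)^+].
\]
Indeed, let $p_u=\P\{M<r\,|\,\mathcal F_u\}$. By \eqref{eq:square}, $\Psi(u,p_u,H_u)$ is always a submartingale. Using $\hat\lambda=-\nu/p$ until $p_u\le\varepsilon$, and zero afterwards, attains $w^r$ up to $\varepsilon$. If it is not stopped, this feedback sends $Z$ to zero at the barrier and so lies outside $\Lambda$. This is why the verification theorem of \cite{LSY} is not contradicted.
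\end{remark}

\begin{remark}
The uniqueness proof in \cite{LSY} passes to logarithmic variables and quotes a comparison theorem on the whole space. The boundary $z=0$ is then at infinity. However, the coefficients are unbounded in $\lambda$, and the controlled process can approach that boundary arbitrarily fast.
\end{remark}

\subsection{Characterization via the Boundary Trace}
We return to the general model. Let $\T$ be the set of bounded continuous functions $g$ on $(0,T]\times(0,\infty)\times\R$ such that $g(T,\cdot)=1$ and $g(u,S_u,Y_u)$ is a submartingale from every starting point. For $g\in\T$, define
\begin{equation}\label{eq:Ug}
U^g(t,s,y,z):=\inf_{\lambda\in\Lambda,\ \tau}\E\big[g(\tau,S_\tau,Y_\tau)I_{\{\tau<T\}}+(1-Z_TF)^+I_{\{\tau=T\}}\big],
\end{equation}
where $\tau$ ranges over the stopping times with values in $[t,T]$. Clearly $U^1=U$.

\begin{theorem}\label{thm:all}
The solutions of \eqref{eq:hjb} are exactly the functions $U^g$, $g\in\T$. The trace of $U^g$ is $g$, and
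\begin{equation}\label{eq:bounds}
U+g-1\le U^g\le\min\{U,g\},\qquad\max_{z\ge0}\,(U-U^g)=1-g .
\end{equation}
In particular, $U$ is the largest solution, and the only one with trace $1$.
\end{theorem}

\begin{proof}
First, let $w$ be a solution with trace $g$. The operators $\L^\lambda$ are invariant under scaling of $z$. So the functions $w(t,s,y,\varepsilon z)$ are subsolutions, and they converge locally uniformly to $g$ as $\varepsilon\downarrow0$. Hence $g_t+\A g\ge0$ in the viscosity sense. For $t_1\le T$, the function $\E[g(t_1,S_{t_1},Y_{t_1})]$ is a bounded continuous viscosity solution of the same linear equation on $t<t_1$. It dominates $g$ by Lemma~\ref{lem:comp}(ii). The Markov property now gives $g\in\T$. By Lemma~\ref{lem:comp}(i), two solutions with the same trace coincide.

Conversely, fix $g\in\T$. The choices $\tau=T$ and $\tau=t$ give $U^g\le\min\{U,g\}$. The payoff in \eqref{eq:Ug} is at least $g(\tau,S_\tau,Y_\tau)-1+(1-Z_TF)^+$, so optional sampling gives $U^g\ge U+g-1$. Since $U=1$ at $z=0$, this proves \eqref{eq:bounds} and identifies the trace.

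It remains to show that $U^g$ is a solution. We use randomized stopping \cite{Kry80}. Let
\[
w^n=\inf\E\Big[\int_t^T\kappa_ue^{-\int_t^u\kappa}g(u,S_u,Y_u)\,du+e^{-\int_t^T\kappa}(1-Z_TF)^+\Big],
\]
where the infimum is over progressively measurable $|\lambda|\le n$ and $0\le\kappa\le n$. This payoff is the average over $r\in(0,1)$ of the payoffs in \eqref{eq:Ug} at the times $\tau_r=\inf\{u:e^{-\int_t^u\kappa}\le r\}\wedge T$. Hence $w^n\ge U^g$. Given $(\lambda,\tau)$, the controls $\lambda I_{\{|\lambda|\le n\}}$ and $\kappa_u=nI_{\{u\ge\tau\}}$ reproduce its cost in the limit, by bounded convergence. Thus $w^n\downarrow U^g$.

With compact control sets, Lipschitz state coefficients and bounded Lipschitz rewards, a value function is a continuous viscosity solution of its HJB equation (see \cite{FS06}). For $w^n$ this equation is
\begin{equation}\label{eq:pen}
w^n_t+\min_{|\lambda|\le n}\L^\lambda w^n=n(w^n-g)^+\quad\text{on }\O_T .
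\end{equation}
To reduce to that setting, use the variables $(\log s,y,\log z)$, truncate $\theta$ and $\sigma$, and approximate the rewards locally uniformly by uniformly bounded Lipschitz functions. For fixed $n$, the state stays in a compact set with probability close to one, uniformly over the controls. The approximating values therefore converge locally uniformly, and \eqref{eq:pen} follows by stability.

Let $\overline w$ and $\underline w$ be the upper and lower half-relaxed limits of $w^n$ on $D$; see \cite[Section 6]{CIL92}. Taking $\kappa=n$ shows that $\overline w\le g$. Taking $\lambda=\kappa=0$ shows that $\overline w\le(1-zf)^+$ at $t=T$. Since $\E[Z_T]\le z$, for every $k>0$ we also have
\[
w^n\ge g-1+U\ge g-1+(1-kz)^+-\P\{F>k\}.
\]
Letting $k\to\infty$ gives $\underline w\ge g$ at $z=0$. Letting $k\downarrow f(s,y)$ gives $\underline w\ge(1-zf)^+$ at $t=T$.

By \eqref{eq:pen} and stability for each fixed $\lambda$, $\overline w$ is a subsolution. Suppose that $\phi$ touches $\underline w$ from below at a point of $\O_T$. If $\underline w<g$ there, the right side of \eqref{eq:pen} vanishes at the approximating contact points for large $n$, and $\H\phi\le0$ follows by continuity of $\H\phi$. If $\underline w=g$ there, then $\phi\le\underline w\le g$ shows that $\phi$ has a local maximum in $z$. So $\phi_{zz}\le0$, and again $\H\phi\le0$. Hence $\underline w$ is a supersolution. Lemma~\ref{lem:comp}(i) yields $\overline w=\underline w=U^g$, which is therefore a solution.
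\end{proof}

\begin{corollary}
Fix $(t,s,y)$ with $t<T$, and $x>0$. As $w$ ranges over the non-negative solutions, $\inf_{a\ge0}\{xa+w(t,s,y,a)\}$ fills the interval $[0,V(t,s,x,y)]$.
\end{corollary}

\begin{proof}
The value lies in this interval because $0\le w\le U$. For $\gamma\in[0,1]$, take $g(u)=\gamma+(1-\gamma)(u-t)^+/(T-t)$. By \eqref{eq:Ug}, $U^g\ge0$ and the value is $1$-Lipschitz in $\gamma$. It equals $0$ at $\gamma=0$ and $V$ at $\gamma=1$.
\end{proof}

Unlike the solutions in Theorem~\ref{thm:smooth}, a general $U^g$ may satisfy the equation only in the envelope sense. For example, if $\theta=0$, $f=1$ and $g=g(t)\ge0$, then $U^g=g(t)(1-z)^+$. This is the analogue of the example in \cite{BC18}.

\section{On the Uniqueness of Smooth Solutions}\label{sec:uniq}
Call a solution $w$ \emph{regular} if $w\in C^\infty(\O_T)$ and $w_{zz}>0$ on $\O_T$. It then solves \eqref{eq:hjb} classically, and its minimizing feedback is given by
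\begin{equation}\label{eq:feedback}
z\hat\lambda=\bar\rho\,c\,w_{yz}/w_{zz}.
\end{equation}
In the models of Theorem~\ref{thm:smooth}, $U$ is regular with $\hat\lambda=0$, whereas no $w^r$ is regular. We now determine how fast the feedback of a regular solution may grow before uniqueness is lost.

\subsection{A Growth Condition on the Risk Premium}

\begin{theorem}\label{thm:growth}
Suppose that $c$ never vanishes, and let $w$ be a regular solution. Assume that $\theta$ and $\sigma$ are constant, or that $w$ does not depend on $s$. If
\begin{equation}\label{eq:o}
z\hat\lambda(t,s,y,z)\to0\quad\text{as }z\downarrow0,
\end{equation}
locally uniformly in $(t,s,y)\in(0,T)\times(0,\infty)\times\R$, then $w=U$.
\end{theorem}

Write $X=-w_z$ for the capital that $w$ associates with the multiplier $z$. Since $w$ is bounded and $w_{zz}>0$, $X$ is positive and decreases strictly to $0$ as $z\to\infty$. Set
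\[
\bar x(t,s,y)=X(t,s,y,0):=\lim_{z\downarrow0}X(t,s,y,z)\in(0,\infty].
\]
By monotonicity, $X$ is lower semicontinuous up to $z=0$. One can read $\bar x$ as the super-hedging price implied by $w$. The first step is an argument in the spirit of Hopf's boundary point lemma.

\begin{lemma}\label{lem:hopf}
If $c$ never vanishes and a regular solution satisfies \eqref{eq:o}, then $\bar x$ does not depend on $y$.
\end{lemma}

\begin{proof}
Suppose that $\bar x(t_1,s_1,y_1)<m<\bar x(t_1,s_1,y_2)$, with $y_2<y_1$, say. Take a closed disc $Q$ around $(t_1,s_1)$ on which $\bar x(\cdot,y_2)>m$. For small $\varepsilon'>0$ and large $n$, the function
\[
\bar x+\frac{\varepsilon'}{y_1+1-y}+n\big(|t-t_1|^2+|s-s_1|^2\big)
\]
has a minimum less than $m$ on $Q\times[y_2,y_1+1)$, attained at an interior point $P_0$. We thus obtain a smooth function $\xi(t,s,y)$ and a closed ball $B$ around $P_0$ with
\[
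\xi(P_0)=\bar x(P_0),\qquad\xi<\bar x\ \text{ on }B\setminus\{P_0\},\qquad\xi_y\ne0\ \text{ on }B .
\]
Strictness is arranged by subtracting $|P-P_0|^4$, where $P=(t,s,y)$. By lower semicontinuity, there is $z_1>0$ with $X>\xi$ on $\partial B\times[0,z_1]$.

Let $j(z)=N^{-1}\log(1+z/\varepsilon)$. We claim that, for $N$ large and then $\varepsilon$ small,
\begin{equation}\label{eq:hopf}
\Phi:=X-\xi+j(z)\ge0\quad\text{on }B\times[0,z_1].
\end{equation}
Given $N$, choose $\varepsilon$ with $j(z_1)>\max_B\xi$. Then $\Phi\ge0$ on the boundary of this cylinder. Suppose that $\Phi$ has a negative minimum $-\mu$, necessarily at an interior point. Freeze $\lambda$ at the value of $\hat\lambda$ at that point, and put $k=z\lambda$.

The function $w_t+\L^\lambda w$ is non-negative and vanishes at the point, so its $z$-derivative vanishes there. Since $z\partial_z$ commutes with $\L^\lambda$, this means that $(\partial_t+\L^\lambda)(zX)=0$. The function $z(\Phi+\mu)$ also has a minimum at the point, and $\L^\lambda z=0$. Consequently,
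\begin{align}
0&\le(\partial_t+\L^\lambda)(zj-z\xi)\notag\\
&=\tfrac12(k^2+\theta^2z^2)(2j'+zj'')+k\bar\rho c\,\xi_y-zG,\label{eq:touch}
\end{align}
where $G=\xi_t+\A\xi-\theta(s\sigma\xi_s+\rho c\xi_y)$ is bounded on $B$. The first order conditions are $X_y=\xi_y$ and $X_z=-j'$, so \eqref{eq:feedback} gives $kj'=-\bar\rho c\,\xi_y$. The terms $k^2j'$ and $k\bar\rho c\,\xi_y$ therefore cancel. Using $j''=-N(j')^2$ and $zj'\le1/N$, and dividing \eqref{eq:touch} by $z$, we get
\[
0\le-\tfrac N2\,\bar\rho^2c^2\xi_y^2+\theta^2/N-G .
\]
For $N$ large, independently of $\varepsilon$, this fails at every point of $B$. This proves \eqref{eq:hopf}.

Let $P_r$ be obtained by moving $P_0$ a small distance $r>0$ along the $y$-axis, in the direction in which $\xi$ increases. Put $x_0=\bar x(P_0)\in(0,\infty)$. Since $\bar x(P_r)>x_0$, the equation $X(P_r,z(r))=x_0$ defines a smooth function $z(r)>0$. As $X(P_0,z)<x_0$ for every $z>0$, we have $z(r)\to0$ as $r\downarrow0$. Then $|z'(r)|=|w_{yz}/w_{zz}|\to0$ by \eqref{eq:o}, so $z(r)=o(r)$. But \eqref{eq:hopf} gives
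\[
\frac{z(r)}{N\varepsilon}\ge j(z(r))\ge\xi(P_r)-x_0\ge r\min_B|\xi_y|,
\]
a contradiction.
\end{proof}

For the second step we penalize $z$ in order to reach the boundary. A pointwise penalty would interact with the large control $\hat\lambda$. We avoid this by minimizing over probability measures and penalizing only the mean of $z$. The device is related to the convex envelope method of \cite{ALL97}.

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
By Theorem~\ref{thm:all}, the trace satisfies $g\le1$, and it suffices to prove $g\equiv1$. If $w$ does not depend on $s$, it also solves the equation with $\sigma$ replaced by $0$. In both cases we may thus assume that $\sigma$ and $\sigma\theta$ are constant.

Suppose that $g<1$ somewhere. With $\chi$ from \eqref{eq:chi} and $\varepsilon$ small, $g+\varepsilon\chi$ attains a minimum less than $1$ at some $P_0=(t_0,s_0,y_0)$ with $t_0<T$. Put $\phi=C-\varepsilon\chi-|P-P_0|^4$, where $C$ is chosen so that $\phi(P_0)=g(P_0)$. Take a small compact box $Q\times J$ centred at $P_0$, where $J$ is the $y$-interval. On this box,
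\begin{equation}\label{eq:phi}
g>\phi\ \text{ except at }P_0,\qquad\phi_t+\A\phi\ge\varepsilon/2 .
\end{equation}

Let $\psi=w-\phi$ and $q_n(z)=nz+n^{-3}/z$, with $q_n(0)=\infty$. We minimize
\begin{equation}\label{eq:measure}
\int\psi(t,s,y,z)\,\mu(dy,dz)+q_n\Big(\int z\,\mu(dy,dz)\Big)
\end{equation}
over $(t,s)\in Q$ and probability measures $\mu$ on $J\times[0,1]$. By compactness and lower semicontinuity, there is a minimizer $(t_n,s_n,\mu_n)$. Write $m_n=\int z\,d\mu_n>0$.

Since $w\le g$, the point mass at $(y_0,n^{-2})$ with $(t,s)=(t_0,s_0)$ shows that the minimum is at most $2/n$. As $\psi$ is bounded, $m_n\to0$, and then $\int(w-g)\,d\mu_n\to0$ by uniform continuity. Hence the non-negative quantities $\int(g-\phi)\,d\mu_n$ and $q_n(m_n)$ both tend to zero. In particular, $(t_n,s_n)\to(t_0,s_0)$.

Next, we locate the support of $\mu_n$. Put $x_n=q_n'(m_n)$. Mixing $\mu_n$ with point masses shows that every point of its support minimizes
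\begin{equation}\label{eq:lin}
(y,z)\mapsto\psi(t_n,s_n,y,z)+x_nz\quad\text{on }J\times[0,1].
\end{equation}
At a support point with $z>0$ we therefore have $x_n\le X$, with equality if $z<1$. Such a point exists, so $x_n<\bar x(t_n,s_n)$. By Lemma~\ref{lem:hopf}, this inequality holds for every $y$. Thus no minimizer of \eqref{eq:lin} has $z=0$.

Some support point has $z\le m_n$, and for large $n$ we have $x_n=X>0$ there. Lower semicontinuity of $X$ gives $\liminf x_n\ge\bar x(t_0,s_0)$. If support points converged along a subsequence to $(y',z')$ with $z'>0$, then along it
\[
\limsup x_n\le X(t_0,s_0,y',z')<\bar x(t_0,s_0),
\]
which is impossible. So $z\to0$ uniformly on the supports. Moreover, on the support,
\[
\psi\le\psi+x_nz=\int\psi\,d\mu_n+x_nm_n\le2/n,
\]
because $x_nm_n\le q_n(m_n)$. By \eqref{eq:phi}, $y\to y_0$ uniformly on the supports. For large $n$, the support is therefore a compact subset of the interior of $J\times[0,1]$, and $(t_n,s_n)$ is interior to $Q$.

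We can now collect the optimality conditions. Varying $t$ and $s$ in \eqref{eq:measure} gives $\int\psi_t\,d\mu_n=\int\psi_s\,d\mu_n=0$. By \eqref{eq:lin}, on the support we have $\psi_y=0$ and $D^2\psi[\hat e,\hat e]\ge0$ for every $\lambda$. Finally, move each point $(s_n,y,z)$ of the support by $r\,e(s_n,y,z)$. This is an allowed variation for small $|r|$, since the first component $s_n\sigma$ is the same at all points. The second derivative in $r$ gives
\[
\int D^2\psi[e,e]\,d\mu_n\ge-q_n''(m_n)\Big(\int\theta z\,d\mu_n\Big)^2\ge-2q_n(m_n)\max_J\theta^2,
\]
where we used $z^2q_n''(z)\le2q_n(z)$. Since $\sigma\theta$ is constant, these relations yield
\[
\int\Big(\psi_t+\inf_\lambda\L^\lambda\psi\Big)\,d\mu_n\ge-q_n(m_n)\max_J\theta^2\longrightarrow0 .
\]
By \eqref{eq:hjb} and \eqref{eq:phi}, the integrand equals $-(\phi_t+\A\phi)\le-\varepsilon/2$. This contradiction shows that $g\equiv1$.
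\end{proof}

\subsection{Sharpness of the Growth Condition}
The next example meets both structural alternatives of Theorem~\ref{thm:growth}. It shows that $o(1/z)$ cannot be replaced by $O(1/z)$.

\begin{proposition}\label{prop:sharp}
Let $\theta=b=\rho=0$, $\sigma=c=1$ and $f(y)=\tanh(y^+)$. There is a regular solution $w\ne U$, independent of $s$, such that $w$ and $z\hat\lambda$ extend smoothly to $z=0$ for $t<T$. In particular, $\hat\lambda=O(1/z)$ as $z\downarrow0$, locally uniformly in $(t,y)\in(0,T)\times\R$.
\end{proposition}

\begin{proof}
Here $Y$ is a Brownian motion. Let $M=\min\{Y_T,\exp(\min_{[t,T]}Y)\}$, and define
\begin{align*}
v(t,y,m)&=\P\{F=0\}+\E\Big[\frac{f(m\wedge M)}{F}I_{\{F>0\}}\Big],\\
w(t,y,z)&=\sup_{m\ge0}\{v(t,y,m)-zf(m)\}.
\end{align*}
Thus $v$ is the expected success ratio of a cash position $f(m)$ from which any excess over the ceiling $f(e^{Y_u})$ is withdrawn. Clearly $0\le w\le1$. Since $M\le e^y$, only $m\le e^y$ matters in the supremum.

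Let $t<T$, and let $\varphi$ be the centred normal density with variance $T-t$. For $0<m\le e^y$, Fubini's theorem and the reflection principle give
\[
v(t,y,m)=\P\{Y_T\le0\}+\int_0^mf'(l)\,\zeta(t,y,l)\,dl,
\]
where
\[
\zeta(t,y,m)=\E\Big[\frac{I_{\{M>m\}}}{F}\Big]=\int_m^\infty\frac{\varphi(u-y)-\varphi(u+y-2\log m)}{f(u)}\,du .
\]
The last integral is smooth for all $m>0$ and solves $\zeta_t+\frac12\zeta_{yy}=0$. Its derivatives in $(t,y)$ are locally uniformly $O(1+|\log m|)$. Hence $v$ is smooth for $0<m\le e^y$, and $v_t+\frac12v_{yy}=0$.

In this range, the integrand is non-negative and $u+y-2\log m>0$. Differentiation therefore gives $\zeta_m<0$, including at $m=e^y$. Also, $\zeta=0$ at $m=e^y$, and $\zeta\to\infty$ as $m\downarrow0$ because $\int_0^1du/f(u)=\infty$. So for each $z\ge0$ the supremum is attained at the unique root $m\in(0,e^y]$ of $\zeta=z$. This root is smooth in $(t,y,z)$ up to $z=0$. At the root, $w_t=v_t$, $w_y=v_y$, $w_z=-f(m)$, and
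\[
w_{zz}=-\frac{f'}{\zeta_m}>0,\qquad w_{yz}=\frac{f'\zeta_y}{\zeta_m},\qquad w_{yy}=v_{yy}-\frac{f'\zeta_y^2}{\zeta_m}.
\]
It follows that
\[
w_t+\inf_\lambda\L^\lambda w=w_t+\frac12w_{yy}-\frac{w_{yz}^2}{2w_{zz}}=v_t+\frac12v_{yy}=0,
\]
and that $z\hat\lambda=-\zeta_y$ is smooth up to $z=0$.

To check the terminal condition, let $(t,y,z)\to(T,y_0,z_0)$. Since $e^{y_0}>y_0$, we have $\P\{M=Y_T\}\to1$. The choices $m=0$ and $m=y_0^++\varepsilon$ give $\liminf w\ge(1-z_0f(y_0))^+$. The inequality $\min\{x/F,1\}-zx\le(1-zF)^+$ gives $w\le\E[(1-zF)^+]$, and hence the matching upper bound. Thus $w$ is a regular solution.

Finally, $\P\{0<M<Y_T\}>0$ for $t<T$. So the trace $v(t,y,e^y)$ is less than $1$, and $w\ne U$.
\end{proof}

\section{Conclusions and Extensions}\label{sec:concl}
The dual HJB equation and its terminal condition do not determine the outperformance probability, even among bounded smooth functions. In our examples the same equation is satisfied when the mandate has a knock-out barrier or a ceiling on wealth. The condition $w(t,s,y,0)=1$ restores uniqueness for all Lipschitz coefficients, and the shortfall of the trace from $1$ is exactly the largest error over $z$. For regular solutions in the setting of Theorem~\ref{thm:growth}, this condition can be replaced by the growth bound $\hat\lambda=o(1/z)$, which is sharp.

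Two questions remain open. Lemma~\ref{lem:hopf} needs no assumption on $\theta$ and $\sigma$ beyond Assumption~\ref{a:1}, but we do not know whether Theorem~\ref{thm:growth} holds when these vary with $y$ and $w$ depends on $s$. It would also be interesting to characterize the traces $g\in\T$ for which $U^g$ is a classical solution.

\appendix
\section{Appendix}
\subsection{A Comparison Lemma}
The normalization by $1+\lambda^2$ and the use of a strict supersolution follow \cite{BC18}.

\begin{lemma}\label{lem:comp}
Let $u$ and $v$ be bounded, with $u$ upper semicontinuous and $v$ lower semicontinuous.
\begin{enumerate}
\item[{\rm(i)}] Suppose that $u,v$ are defined on $D$, that $u$ is a subsolution and $v$ a supersolution on $\O_T$, and that $u\le v$ on $\{t=T\}\cup\{z=0\}$. Then $u\le v$ on $D$.
\item[{\rm(ii)}] Suppose that $u,v$ are functions of $(t,s,y)$ for $0<t\le t_1$, that $u_t+\A u\ge0\ge v_t+\A v$ in the viscosity sense for $t<t_1$, and that $u\le v$ at $t=t_1$. Then $u\le v$.
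\end{enumerate}
\end{lemma}

\begin{proof}
For (i), \eqref{eq:chi} gives
\[
(\partial_t+\L^\lambda)(\chi+\sqrt z)\le-1-\lambda^2\sqrt z/8\le-(1+\lambda^2)\min\{1,\sqrt z/8\}.
\]
So $v^\varepsilon=v+\varepsilon(\chi+\sqrt z)$ satisfies $\H v^\varepsilon\le-\varepsilon\min\{1,\sqrt z/8\}$ in the viscosity sense, while $\H u\ge0$.

Suppose that $\sup(u-v^\varepsilon)>0$. The sublevel sets of $\chi+\sqrt z$ are compact in $D$, and $u\le v$ on $\{t=T\}\cup\{z=0\}$. Hence the maximizers form a non-empty compact subset of $\O_T$. Maximize $u(P)-v^\varepsilon(P')-\frac n2|P-P'|^2$ over $P,P'$ in a compact neighbourhood of this set, where now $P=(t,s,y,z)$. By \cite[Lemma 3.1 and Theorem 3.2]{CIL92}, the maximizers $(P_n,P_n')$ are interior for large $n$, and $n|P_n-P_n'|^2\to0$. Moreover, there are a limiting superjet $(p_n,A_n)$ of $u$ at $P_n$ and a limiting subjet $(p_n,B_n)$ of $v^\varepsilon$ at $P_n'$ such that $p_n=n(P_n-P_n')$ and
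\[
A_n[a,a]-B_n[a',a']\le3n|a-a'|^2\quad\text{for all }a,a'.
\]
The drift divided by $1+\lambda^2$, and the vectors $e,\hat e$ divided by $\sqrt{1+\lambda^2}$, are locally bounded and locally Lipschitz, uniformly in $\lambda$. Hence $\H$ is a continuous function of the point and the jet, and
\[
\varepsilon\min\{1,\sqrt{z_n'}/8\}\le\H(P_n,p_n,A_n)-\H(P_n',p_n,B_n)\le Cn|P_n-P_n'|^2\to0 .
\]
This is impossible, since $z_n'$ stays away from $0$. Letting $\varepsilon\downarrow0$ proves (i). The same argument without the variable $z$, using $v^\varepsilon=v+\varepsilon\chi$, proves (ii).
\end{proof}

\begin{small}
\begin{thebibliography}{99}
\bibitem{ALL97} O. Alvarez, J.-M. Lasry and P.-L. Lions, Convex viscosity solutions and state constraints, \emph{J. Math. Pures Appl.} 76 (1997).
\bibitem{BHS12} E. Bayraktar, Y.-J. Huang and Q. Song, Outperforming the market portfolio with a given probability, \emph{Ann. Appl. Probab.} 22 (2012).
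\bibitem{BKX12} E. Bayraktar, C. Kardaras and H. Xing, Valuation equations for stochastic volatility models, \emph{SIAM J. Financial Math.} 3 (2012).
\bibitem{BDU92} M. Bertsch, R. Dal Passo and M. Ughi, Nonuniqueness of solutions of a degenerate parabolic equation, \emph{Ann. Mat. Pura Appl.} 161 (1992).
\bibitem{BET09} B. Bouchard, R. Elie and N. Touzi, Stochastic target problems with controlled loss, \emph{SIAM J. Control Optim.} 48 (2009).
\bibitem{BC18} G. Bouveret and J.-F. Chassagneux, A comparison principle for PDEs arising in approximate hedging problems: application to Bermudan options, \emph{Appl. Math. Optim.} 78 (2018); arXiv:1512.09189.
\bibitem{CIL92} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992).
\bibitem{FS06} W. H. Fleming and H. M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.
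\bibitem{FL99} H. F\"ollmer and P. Leukert, Quantile hedging, \emph{Finance Stoch.} 3 (1999).
\bibitem{Kry80} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{LSZ16} K. Larsen, H. M. Soner and G. \v Zitkovi\'c, Facelifting in utility maximization, \emph{Finance Stoch.} 20 (2016); arXiv:1404.2227.
\bibitem{LSY} T. Leung, Q. Song and J. Yang, Outperformance portfolio optimization via the equivalence of pure and randomized hypothesis testing, \emph{Finance Stoch.} 17 (2013). Statements and numbering are quoted from arXiv:1109.5316.
\bibitem{LM26} \emph{Local monotonicity and comparison without a boundary condition for degenerate Hamilton-Jacobi-Bellman equations}, preprint, arXiv:2612.11145 (2026).
\end{thebibliography}
\end{small}
\end{document}
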